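# Hidden Convexity and the Price of Dimension in Optimal Liquidation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal liquidation with limit orders reduces to a system of ODEs whose size is exponential in the number $d$ of stocks. We determine how much a trader must lose, in the worst case, if he is restricted to polynomial-time computations. We work in the multi-asset model of Guéant and Lehalle, with orders on one or both sides and convex terminal penalties. The agent has either a CARA utility and convex intensity functions, or a running inventory penalty and intensities of any shape. The relevant quantity is $\rho=\frac{\gamma T}{8}\sum_i\sigma_i^2\Delta_i^2$, the sum of the risk costs of half a lot of each stock. We first show that the value of the problem is within $\rho$ of the value of a convex stochastic program. Suppose then that the parameters attached to each stock stay bounded (number of lots, intensities, drift, penalty, and total risk-weighted covariance with the other stocks). For each fixed $\varepsilon>0$, we give a randomized algorithm, polynomial in $d$, whose quotes lose at most $\rho+\varepsilon d$. The constant $1/8$ is optimal: for each $\eta\in(0,1)$, it is NP-hard to locate the value in an interval of length $(1-\eta)\rho$, even with bounded parameters and exponential intensities. For a CARA agent with non-convex intensities, the upper bounds hold with an explicit additional term.

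## 1 Introduction

In the framework of Almgren and Chriss [2], going from one stock to a portfolio is harmless. The optimal trading curve solves a deterministic convex problem, and it can be computed for hundreds of correlated stocks. Such a curve is only a schedule, however, and it does not say which orders to post.

A second family of models, which goes back to Avellaneda and Stoikov [4], describes the orders themselves. The trader chooses a quote and is executed at a random time. Liquidation was studied in this way by Bayraktar and Ludkovski [5] for a risk-neutral agent, and by Guéant, Lehalle and Fernandez-Tapia [15] for exponential intensities. Guéant and Lehalle [14] combined risk aversion with general intensities, and recovered the Almgren-Chriss problem when the order size tends to $0$. Their appendices extend the model to portfolios and to two-sided trading. Guéant [13] later treated both extensions together, for CARA utility and for the running penalty of Cartea, Jaimungal and their coauthors [10].

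For a portfolio, these papers characterize the optimal quotes through one ODE for each possible inventory vector. With 30 stocks and 9 lots of each, there are $10^{30}$ equations. Several ways around this obstacle have been proposed, including factor reduction [7], reinforcement learning [16] and quadratic approximation of the Hamiltonians [6]. As far as we know, none comes with a proven bound on its loss for a general covariance matrix, and it was not known what accuracy can be reached in polynomial time.

Guarantees do exist for neighboring problems. Wang and Wang [23] obtain constant regret in risk-neutral dynamic pricing as the inventory grows, but their model has no price risk. Jackson and Lacker [17] bound the loss of distributed controls for convex problems driven by Brownian motions, in terms of the strength of the interactions. The closest algorithmic results are those of Cetin, Chen and Goldberg [11] and of Zhang and Jaillet [24], who solve multistage stochastic programs by evaluating the iterates of a gradient method recursively. Their methods require a convex problem with exogenous noise. The limit order problem is not of this form: inventories are integers, the law of the fills depends on the quotes, and CARA utility is not additive.

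In this paper, we show that the limit order problem is nevertheless convex up to an error

$$\rho=\frac{\gamma T}{2}\sum_{i=1}^d\sigma_i^2\left(\frac{\Delta_i}{2}\right)^2,$$

where $\gamma$ is the risk aversion, $T$ the horizon, and $\sigma_i$ and $\Delta_i$ the volatility and the order size of stock $i$. This error does not depend on the correlations, the positions or the liquidity. The result holds for convex terminal penalties, with any intensity shape under the running penalty, and with convex intensities under CARA utility. Other shapes cost an explicit additional term under CARA utility.

We then prove that $\rho$ is the exact threshold for efficient computation. When the parameters of each stock are bounded, a loss of $\rho+\varepsilon d$ is achieved in time polynomial in $d$, with a degree that does not depend on $\varepsilon$. No polynomial-time algorithm can guarantee a fixed fraction of $\rho$ smaller than $1$ on all such classes, unless $\mathrm{NP}=\mathrm{RP}$.

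Several tools are borrowed. The equivalence between posting prices and accepting offers is classical for a risk-neutral seller [19, 20]. Our rounding is systematic sampling [18], whose online use is studied in [21]. The recursive gradient method is that of [11, 24]. The return from offers to limit orders is a form of rollout [8], adapted here so that it loses nothing under CARA utility. The lower bound is in the spirit of hardness results for norm maximization over polytopes [9].

Section 2 presents the model. Section 3 introduces the convex program. Section 4 contains the algorithm, and Section 5 the matching lower bound. Section 6 relates the convex program to the Almgren-Chriss problem and gives a much cheaper strategy with a weaker guarantee.

## 2 Portfolio trading with limit orders: the model

### 2.1 Setup of the model

The reference prices of $d$ stocks form a Brownian motion with drift $\mu$ and positive semidefinite covariance matrix $\Sigma$. We write $\sigma_i^2=\Sigma_{ii}$. Stock $i$ is traded in lots of $\Delta_i$ shares. Counted in lots, the inventory $k_t$ starts at $k_0$ and stays in

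$$K=\prod_{i=1}^d\{n_i^-,\ldots,n_i^+\},\qquad n_i^-\le0\le n_i^+,\quad n_i^-<n_i^+.$$

The number of shares is $q^i_t=\Delta_ik^i_t$, and $\overline K$ denotes the convex hull of $K$.

There are $2d$ *sides* $a$. A fill on side $a$ moves the inventory by $e_a$, equal to $e_i$ for the bid side of stock $i$ and to $-e_i$ for its ask side. Side $a$ is *open* at $k$ if $k+e_a\in K$, and $O(k)$ is the set of open sides.

We describe a quote at distance $\delta$ from the reference price by its premium per lot $z=\Delta_i\delta$. On an open side, it is filled with intensity $\lambda_a(z)$. We assume that $\lambda_a:\mathbb R\to\mathbb R_+$ is nonincreasing and that $z\lambda_a(z)\to0$ as $z\to+\infty$. The choice $z=+\infty$ means that no order is posted. Quotes are predictable and bounded from below, and fills are generated by Poisson measures independent of the prices.

The *liquidation* problem of [14, Appendix A] is the case where $n^-=0$, $k_0=n^+$, and $\lambda_a=0$ on the bid sides. The general case includes multi-asset market making.

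At time $T$, the trader pays a penalty $g(k_T)=\sum_ig_i(k^i_T)$, where each $g_i$ is convex and $g_i(0)=0$. We extend $g_i$ to $\mathbb R$ by linear interpolation, and affinely outside $[n_i^-,n_i^+]$. Let $\Pi$ be the marked-to-market P&L, net of this penalty. We treat the two usual criteria together, and distinguish them by a parameter $\xi$ as in [13]:

$$J=-\frac1\gamma\log\mathbb E\left[e^{-\gamma\Pi}\right]\quad(\xi=\gamma),\qquad\qquad J=\mathbb E\left[\Pi-\frac\gamma2\int_0^Tq_t\cdot\Sigma q_t\,dt\right]\quad(\xi=0).$$

Let us define

$$b_i=\mu_i\Delta_i,\qquad A_{ij}=\gamma\Delta_i\Delta_j\Sigma_{ij},\qquad r(k)=b\cdot k-\frac12k\cdot Ak,\qquad\rho=\frac T8\operatorname{tr}A.$$

If a strategy does not use the prices, we can condition on the fills and integrate the prices out. This gives

$$J=\mathrm{CE}_\xi(Y),\qquad Y=\sum_{\text{fills}}z+\int_0^Tr(k_t)\,dt-g(k_T),\tag{1}$$

where $\mathrm{CE}_\xi(Y)=-\frac1\xi\log\mathbb E[e^{-\xi Y}]$ and $\mathrm{CE}_0=\mathbb E$.

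### 2.2 A system of ODEs for the value function

Let $u_\xi(v)=(1-e^{-\xi v})/\xi$, with $u_0(v)=v$, and let

$$G_a(y)=\sup_{z\ge y}\lambda_a(z)\,u_\xi(z-y).$$

For $\xi=\gamma$, this is $H_{\Delta_i}(y/\Delta_i)/\gamma$ in the notation of [14]. The Hamilton-Jacobi system is

$$(\mathrm{HJ})\qquad-\partial_t\theta(t,k)=r(k)+\sum_{a\in O(k)}G_a\big(\theta(t,k)-\theta(t,k+e_a)\big),\qquad\theta(T,k)=-g(k).$$

We use two standard facts.

- The system has a unique solution $\theta$, of class $C^1$ in time, and $\theta(0,k_0)=\sup J$.
- A supersolution, which satisfies both relations with $\ge$, lies above any subsolution, which satisfies both with $\le$.

See [14, Proposition 3.1, Theorems A.1 and B.1] and [13, Theorems 5.1–5.3]. Those papers assume smooth intensities in order to have a unique maximizer in $G_a$. For the two facts above, their proofs only need $G_a$ to be nonnegative, nonincreasing and locally Lipschitz, provided approximate maximizers are used.

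**Lemma 2.1.** *The function $G_a$ is nonnegative, nonincreasing, and tends to $0$ at $+\infty$. It is Lipschitz on $[y_0,+\infty)$ with constant $\lambda_a(y_0)$. It is convex if $\xi=0$, and also if $\lambda_a$ is convex.*

**Proof:** We have the two expressions

$$G_a(y)=\sup_{v\ge0}\lambda_a(y+v)\,u_\xi(v)=\sup_z\lambda_a(z)\,u_\xi\big((z-y)^+\big).$$

The first gives monotonicity, and convexity when $\lambda_a$ is convex. The second gives convexity when $\xi=0$. It also gives the Lipschitz bound, because $0\le u_\xi'\le1$ on $\mathbb R_+$. Finally, $0\le G_a(y)\le\sup_{z\ge y}z\lambda_a(z)$ for $y\ge0$. ∎

Let $M_g$ bound the absolute slopes of the $g_i$, let $M_r$ bound the $|\partial_ir|$ on $\overline K$, and let $M_G$ bound the $G_a(0)$. We set

$$M(t)=M_g+(T-t)(M_r+M_G),\qquad M=M(0).$$

**Lemma 2.2.** *If $a\in O(k)$, then $|\theta(t,k)-\theta(t,k+e_a)|\le M(t)$.*

**Proof:** Fix $a$. Let $y(t)$ be the maximum of $\theta(t,k)-\theta(t,k+e_a)$ over the states where $a$ is open, and let $k$ be a maximizer. We subtract the equation at $k+e_a$ from the equation at $k$.

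If a side $a'$ is open at both states, maximality gives

$$\theta(t,k)-\theta(t,k+e_{a'})\ge\theta(t,k+e_a)-\theta(t,k+e_a+e_{a'}),$$

so its contribution is nonpositive. The same is true of a side open only at $k+e_a$. The only side that can be open at $k$ alone is $a$, and it contributes $G_a(y(t))$.

Hence $-y'\le M_r+M_G$ almost everywhere on $\{y\ge0\}$. Since $y(T)\le M_g$, we obtain $y\le M(\cdot)$. The lower bound follows by considering the opposite side. ∎

Only arguments $y\ge-M$ therefore matter. Let $\widehat G_a$ be the largest convex function below $G_a$ on $[-M,+\infty)$. We define the *convexity defect*

$$\kappa=T\sum_a\sup_{y\ge-M}\big(G_a(y)-\widehat G_a(y)\big).$$

By Lemma 2.1, **$\kappa=0$ for every intensity shape if $\xi=0$, and for convex intensities if $\xi=\gamma$.** The first case includes quotes restricted to a tick grid. The second includes exponential intensities and their mixtures.

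## 3 A convex program

The noise in the limit order problem depends on the quotes. We first replace it by a noise that does not.

The function $\widehat G_a$ is convex and tends to $0$ at $+\infty$. Its slope is at least $-\lambda_a(-M)$, since $G_a(-M)-\lambda_a(-M)(y+M)$ is an affine minorant of $G_a$. Its second derivative is thus a finite measure $\nu_a$ on $(-M,+\infty)$, and

$$\widehat G_a(y)=\int(\varphi-y)^+\,\nu_a(d\varphi),\qquad y\ge-M.\tag{2}$$

Consider a fictitious market in which *offers* $(t,a,\varphi)$ arrive according to a Poisson measure with intensity $dt\,\nu_a(d\varphi)$. An offer proposes to trade one lot on side $a$ for a premium $\varphi$. Having seen this offer and the previous ones, the trader accepts a fraction $x\in[0,1]$ of it. He earns $\varphi x$, and his inventory $m$ moves by $xe_a$. The inventory starts at $k_0$ and must stay in $\overline K$. We define

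$$\Theta=\sup_x\ \mathbb E\left[\sum_{\text{offers}}\varphi x+\int_0^Tr(m_t)\,dt-g(m_T)\right].\tag{3}$$

The inventory is affine in $x$. Hence (3) maximizes a concave function over a convex set.

**Theorem 3.1 (Hidden convexity).** *For every $d$ and every covariance matrix,*

$$\Theta-\rho\le\theta(0,k_0)\le\Theta+\kappa.$$

**Proof:** Let $\Theta^{\mathbb Z}$ be the supremum in (3) over strategies with $x\in\{0,1\}$. These strategies may use a random variable independent of the offers. By conditioning on that variable, $\Theta^{\mathbb Z}\le\Theta$.

*Step 1: $\Theta^{\mathbb Z}\le\theta(0,k_0)\le\Theta^{\mathbb Z}+\kappa$.*

Consider an integer strategy, and write $y_a=\theta(t,m_{t-})-\theta(t,m_{t-}+e_a)$. By (HJ), the process

$$\theta(t,m_t)+\sum_{\text{offers up to }t}\varphi x+\int_0^tr(m_s)\,ds$$

has drift

$$\sum_{a\in O(m_{t-})}\left[\int x_t(a,\varphi)(\varphi-y_a)\,\nu_a(d\varphi)-G_a(y_a)\right].$$

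Its martingale part is a true martingale, because $\nu_a$ has finite mass and a finite first moment. By Lemma 2.2 and (2), the drift is nonpositive. For the strategy that accepts on open sides exactly when $\varphi>y_a$, the drift is at least $-\kappa/T$. Taking expectations gives both inequalities.

*Step 2: $\Theta^{\mathbb Z}\ge\Theta-\rho$.*

Take any strategy in (3). Draw independent uniform variables $U_1,\ldots,U_d$ on $[0,1)$ at time $0$, and set

$$k^i_t=\lfloor m^i_t+U_i\rfloor.\tag{4}$$

This process starts at $k_0$, stays in $K$, and uses no future information. When $m$ moves by $xe_a$ with $x\in[0,1]$, $k$ moves by $0$ or by $e_a$. So $k$ is the inventory of an integer strategy.

Let $\mathbb E_U$ denote the expectation over $U$ with the offers fixed. The variable $k^i_t$ takes at most two consecutive values, and its mean is $m^i_t$. It follows that each offer is accepted with probability exactly $x$, so the expected premium is unchanged. It also follows that $\mathbb E_U[g(k_T)]=g(m_T)$.

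Finally, the coordinates are independent under $\mathbb E_U$, and each has variance at most $1/4$. Therefore

$$\mathbb E_U[r(k_t)]=r(m_t)-\frac12\sum_iA_{ii}\operatorname{Var}_U(k^i_t)\ge r(m_t)-\frac18\operatorname{tr}A.$$

Integrating over $[0,T]$ ends the proof. ∎

The program (3) maximizes an expectation even for a CARA agent, whose aversion to non-execution risk has been absorbed into the measures $\nu_a$. However, Theorem 3.1 only compares values. The offers do not exist in the real market, and a good rule for accepting them is not yet a quoting strategy. Proposition 4.2 below closes this gap.

## 4 Solution in polynomial time

### 4.1 The main theorem

We choose the unit of time so that $T=1$. Let $B$ be a positive integer, and let $\bar\lambda:\mathbb R\to\mathbb R_+$ be nonincreasing with $z\bar\lambda(z)\to0$ at $+\infty$. We denote by $\mathcal P(B,\bar\lambda)$ the class of problems, in any dimension $d$, such that for all $i$ and $a$

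$$|n_i^\pm|\le B,\qquad|b_i|\le B,\qquad\sum_j|A_{ij}|\le B,\qquad|g_i'|\le B,\qquad\lambda_a\le\bar\lambda.$$

The condition on $A$ keeps the marginal risk of one lot bounded as the portfolio grows. It requires neither a factor structure nor sparsity, and $B$ need not be small.

In this class we take $M_g=B$, $M_r=B+B^2$, and an integer $M_G\ge\sup_{z\ge0}z\bar\lambda(z)$. The data are rational numbers. Each $\lambda_a$ is given by a routine that evaluates it to any fixed accuracy in polynomial time.

A *grid strategy* divides $[0,1]$ into periods of equal length. At the start of each period, it computes its quotes from the list of past fills and the periods in which they occurred. After a fill, it cancels all orders until the next period.

**Theorem 4.1 (Near-optimal quotes in polynomial time).** *Fix $B$, $\bar\lambda$ and $\varepsilon>0$. There is a randomized algorithm with the following property. Given a problem in $\mathcal P(B,\bar\lambda)$, with either criterion, it returns a number $v$ and a grid strategy such that, with probability at least $0.99$,*

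$$v\le J\le\theta(0,k_0)\le v+\rho+\kappa+\varepsilon d,$$

*where $J$ is the criterion of this strategy. The algorithm and the strategy run in time at most $C(B,\bar\lambda,\varepsilon)$ times a fixed polynomial in the length of the input.*

The probability refers to preliminary random draws only. Once they are made, the quotes are a deterministic function of the fills. The factor $C(B,\bar\lambda,\varepsilon)$ given by the proof is at least exponential in $B$ and $1/\varepsilon$, so the theorem is a statement about the dependence on $d$.

In the rest of this section, $C$ denotes constants that depend only on $B$, $\bar\lambda$ and $\varepsilon$, and "polynomial time" has the meaning given in the theorem.

### 4.2 A finite model of offers

For $y\ge-M$, the supremum defining $G_a(y)$ can be restricted to a fixed finite grid of quotes, together with $+\infty$, with an arbitrarily small error. Indeed, quotes above a level $\Phi$ yield at most $\sup_{z\ge\Phi}(z+M)\bar\lambda(z)$. Rounding a quote down to the grid loses at most $\bar\lambda(-M)$ times the mesh. So $C$ evaluations of $\lambda_a$ give $G_a$ to any fixed accuracy, together with $\varepsilon$-optimal quotes.

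In particular, for a large enough constant $\Phi\ge M$, we can compute a nonnegative piecewise linear function that vanishes beyond $\Phi$ and is within $\varepsilon/2$ of $G_a$ on $[-M,+\infty)$. We take its convex envelope, subtract $\varepsilon/2$, and keep the positive part. The result satisfies, on $[-M,+\infty)$,

$$\widetilde G_a(y)=\sum_\varphi\nu_{a,\varphi}(\varphi-y)^+,\qquad\widehat G_a-\varepsilon\le\widetilde G_a\le\widehat G_a.\tag{5}$$

The sum has at most $C$ terms, with rational $|\varphi|\le\Phi$ and $\nu_{a,\varphi}>0$. Let $L$ be a constant that bounds both $\sum_\varphi\nu_{a,\varphi}$ and $\bar\lambda(-M)$.

We use $N$ periods of length $h=1/N$, and write $t_l=lh$. We take for $N$ a large constant multiple of $d$, so that $2dLh\le1$ and every term $Chd^2$ below is at most $\varepsilon d$.

Let $\omega_1,\ldots,\omega_N$ be independent. Each is the offer $(a,\varphi)$ with probability $h\nu_{a,\varphi}$, and is empty otherwise. A *policy* chooses $x_l\in[0,1]$ as a function of the *history* $(\omega_1,\ldots,\omega_l)$, with $x_l=0$ if $\omega_l$ is empty. Starting from $m_0=k_0$, the inventory moves by $x_le_a$, and the payoff is

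$$Y(x,\omega)=\sum_{l=1}^N\big(h\,r(m_{l-1})+\varphi_lx_l\big)-g(m_N).$$

A policy is *feasible* if $m$ stays in $\overline K$. Let $v^*$ be the best expected payoff of a feasible policy with values in $\{0,1\}$.

**Lemma 4.1.** $v^*\ge\theta(0,k_0)-\kappa-3\varepsilon d$.

**Proof:** By dynamic programming, $v^*=\mathcal T^N(-g)(k_0)$, where

$$\mathcal Tw(k)=w(k)+h\,r(k)+h\sum_{a\in O(k)}\widetilde G_a\big(w(k)-w(k+e_a)\big).$$

This operator is monotone and commutes with the addition of constants. By (HJ) and Lemma 2.2, $|\partial_t\theta|\le Cd$. The arguments of the $G_a$ therefore vary by at most $Chd$ during a period. Integrating (HJ) and using (5), we get

$$\theta(t_{l-1},\cdot)\le\mathcal T\theta(t_l,\cdot)+h(\kappa+2\varepsilon d)+Ch^2d^2.$$

The result follows by iteration. ∎

### 4.3 Solving the finite model

**Proposition 4.1.** *One can draw in polynomial time a feasible policy $\pi$ with values in $\{0,1\}$ such that:*

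- *$\pi$ makes at most $C$ trades in each stock;*
- *$\pi$ can be evaluated at any history in polynomial time;*
- *the expected payoff $V^\pi$, averaged over the draw, is at least $v^*-\rho-2\varepsilon d$.*

**Proof:**

*Step 1: limiting the number of trades.*

Call an offer *eligible* if it is among the first $R$ offers on its stock. Let $\mathcal X$ be the convex set of policies, feasible or not, that vanish except at eligible offers.

Take an optimal integer policy and delete its trades at the other offers. Each inventory is then frozen after its $R$-th offer, so the new policy is feasible. Each deletion costs at most $\Phi+M$. The number $S_i$ of offers on stock $i$ is binomial with mean at most $2L$, hence

$$\mathbb E[(S_i-R)^+]\le\frac{\mathbb E[S_i^2]}R\le\frac{2L+4L^2}R.$$

For a suitable constant $R$, the set $\mathcal X$ thus contains a feasible policy with expected payoff at least $v^*-\varepsilon d$.

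*Step 2: removing the inventory constraints.*

Let $\psi_i$ be the distance to $[n_i^-,n_i^+]$, and let $\mathcal I_i$ be the set of periods with an eligible offer on stock $i$. With $P=2\Phi+M$, we define

$$E_i=\sum_{l\in\mathcal I_i}\psi_i(m^i_l),\qquad F(x)=\mathbb E\Big[Y(x,\omega)-P\sum_iE_i\Big].$$

The function $F$ is concave on $\mathcal X$, and $\max F\ge v^*-\varepsilon d$ by Step 1.

Given $x\in\mathcal X$, let $m'_l$ be the projection of $m_l$ on the box $\overline K$. This is the inventory of a feasible policy $x'$ with $0\le x'\le x$. We have $|m^i_l-m'^{\,i}_l|\le E_i$ for all $l$. By the triangle inequality, $\sum_{l\in\mathcal I_i}(x_l-x'_l)\le2E_i$. By concavity, $r(m_l)\le r(m'_l)+M_r|m_l-m'_l|_1$. Since $g_i$ is $M_g$-Lipschitz, these bounds give

$$Y(x,\omega)\le Y(x',\omega)+(2\Phi+M_r+M_g)\sum_iE_i.$$

Therefore

$$\mathbb E[Y(x',\omega)]\ge F(x).\tag{6}$$

*Step 3: a stochastic gradient method.*

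We equip policies with the scalar product $\langle x,x'\rangle=\mathbb E\sum_lx_lx'_l$. Suppose that $\omega_l$ is an eligible offer with $e_a=\varsigma e_i$, where $\varsigma=\pm1$. Along the path $\omega$, the $l$-th component of a supergradient of the penalized payoff is

$$\varphi_l+\varsigma\left[h\sum_{p=l}^{N-1}\big(b_i-(Am_p)_i\big)-g_i'(m^i_N)-P\sum_{p\in\mathcal I_i,\ p\ge l}\psi_i'(m^i_p)\right],\tag{7}$$

where $g_i'$ and $\psi_i'$ are right derivatives. The conditional expectations of (7) given $(\omega_1,\ldots,\omega_l)$ form a supergradient of $F$ at $x$.

A *seed* consists of an independent path $\tilde\omega$ and, for each $i$, an independent index $j(i)$. This index equals $j$ with probability $|A_{ij}|/\alpha_i$, where $\alpha_i=\sum_j|A_{ij}|$. Given a seed, we define $\Gamma_l(x)$ by making two changes in (7):

- the formula is evaluated on the path $(\omega_1,\ldots,\omega_l,\tilde\omega_{l+1},\ldots,\tilde\omega_N)$;
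- the term $(Am_p)_i$ is replaced by $\alpha_i\operatorname{sgn}(A_{ij(i)})\,m_p^{j(i)}$, or by $0$ if $\alpha_i=0$.

We set $\Gamma_l(x)=0$ when $\omega_l$ is not an eligible offer.

For a fixed seed, $\Gamma_l(x)$ depends only on $(\omega_1,\ldots,\omega_l)$. Because the periods are independent, the average of $\Gamma(x)$ over the seed is the above supergradient of $F$. Since $|m^j_p|\le B+R$, we have $|\Gamma_l(x)|\le C_0$ for an integer constant $C_0$. There are at most $Rd$ eligible offers, so $\|\Gamma(x)\|^2\le C_0^2Rd$ and $\|x\|^2\le Rd$ on $\mathcal X$.

Let $I$ be a perfect square and $\tau=1/(C_0\sqrt I)$. Starting from $x^0=0$, and with a fresh seed at each iteration, we set

$$x^{n+1}=\min\big(1,\max(0,\ x^n+\tau\Gamma(x^n))\big).$$

This truncation is the orthogonal projection on $\mathcal X$. Let $x^*$ maximize $F$. Expanding the square and taking expectations over the seeds, we obtain

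$$2\tau\,\mathbb E[F(x^*)-F(x^n)]\le\mathbb E\|x^n-x^*\|^2-\mathbb E\|x^{n+1}-x^*\|^2+\tau^2C_0^2Rd.$$

By summation and concavity, $\bar x=\frac1I\sum_{n<I}x^n$ satisfies

$$\mathbb E[F(\bar x)]\ge\max F-\frac{C_0Rd}{\sqrt I}.$$

We choose a constant $I$ such that the last term is at most $\varepsilon d$.

*Step 4: rounding and running time.*

The policy $\pi$ is obtained by applying to $\bar x$ the projection of Step 2 and then the rounding (4). As in the proof of Theorem 3.1, rounding loses at most $\rho$ on average. With (6), this gives the bound on $V^\pi$. The policy trades only at eligible offers.

The iterates are never stored. We only store the $I$ seeds and $U$. To evaluate $x^{n+1}$ at an offer on stock $i$, we need the values of $x^n$ at the eligible offers on stocks $i$ and $j(i)$ along a single path. There are at most $2R$ of them. Evaluating $\bar x$ at one history therefore takes at most $I(2R)^I$ recursive calls, each with polynomial overhead. This number does not depend on $d$.

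Since the depth $I$ is constant, all values of $\bar x$ have a common denominator $Q$ of polynomial length. We may then draw the $U_i$ among the multiples of $1/Q$, which does not change the law of (4). ∎

### 4.4 From offers back to limit orders

Let $\pi$ be a feasible policy with values in $\{0,1\}$. For a history $\omega$, let $k(\omega)$ be the inventory under $\pi$, and let $V(\omega)$ be the expected payoff still to come, including the terminal penalty. For the empty history, $V(\emptyset)=V^\pi$.

**Proposition 4.2.** *Let $\widehat V$ satisfy $|\widehat V-V|\le h^2$ at all histories. There is a grid strategy, computed in polynomial time from evaluations of $\pi$ and $\widehat V$, such that $J\ge V^\pi-3\varepsilon d$.*

The trader keeps a fictitious history of offers. Extending it at random would add noise, which is costly to a CARA agent. He extends it instead in the most favorable way, given the fill he has actually obtained.

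**Proof:**

*Step 1: the strategy.*

At time $t_l$, the trader has a true inventory $k$ and a fictitious history $\omega$ of length $l$. Let

$$c=|k-k(\omega)|_1,\qquad W_l=\widehat V(\omega)-M(t_l)\,c.$$

For $l<N$, we let $\omega'$ range over the extensions of $\omega$ by one period. There are at most $Cd$ of them. We define

$$w(k')=\max_{\omega'}\Big(\widehat V(\omega')-M(t_{l+1})\,|k'-k(\omega')|_1\Big),\qquad y_a=w(k)-w(k+e_a).$$

By construction, $|y_a|\le M$. On each open side, the trader posts a quote $z_a\ge y_a+hM_r$ that is $\varepsilon$-optimal in the definition of $G_a(y_a+hM_r)$.

If his inventory at time $t_{l+1}$ is $k'$, he replaces $\omega$ by a maximizer in $w(k')$. Thus $W_{l+1}=w(k')$.

*Step 2: we have*

$$W_l\le w(k)+h\,r(k)+h\sum_{a\in O(k)}\widetilde G_a(y_a)+2h^2.\tag{8}$$

We start from the identity $V(\omega)=h\,r(k(\omega))+\mathbb E[\varphi x+V(\omega')\mid\omega]$. For each extension $\omega'$, we bound the quantity $\varphi x+\widehat V(\omega')-M(t_{l+1})c$.

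- If $\pi$ does not trade, it is at most $w(k)$.
- If $\pi$ accepts $(a,\varphi)$ and $a$ is open at $k$, then $|k+e_a-k(\omega')|_1=c$. It is therefore at most $w(k)+\varphi-y_a$.
- If $\pi$ accepts $(a,\varphi)$ and $a$ is closed at $k$, the fictitious inventory has moved towards $k$, so $|k-k(\omega')|_1=c-1$. It is therefore at most $w(k)+\varphi$.

The last case requires a side that is open at $k(\omega)$ and closed at $k$. There are at most $c$ such sides. Each adds at most $h\widetilde G_a(0)\le hM_G$ to the expectation. Moreover, $r(k(\omega))\le r(k)+M_rc$. Since $M(t_l)=M(t_{l+1})+h(M_r+M_G)$, we obtain (8).

*Step 3: the certainty equivalent over one period.*

Let $Z=z_a-y_a-hM_r$ if side $a$ is filled during the period, and $Z=0$ if there is no fill. Then $Z\ge0$. Let $Y_l$ be the premium earned during the period plus $\int_{t_l}^{t_{l+1}}r(k_t)\,dt$. A fill changes $r$ by at most $M_r$, so

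$$Y_l+W_{l+1}\ge w(k)+h\,r(k)+Z.$$

The total intensity is at most $2dL$. Side $a$ is therefore filled with probability at least $h\lambda_a(z_a)(1-2dLh)$. The inequality $-\log(1-s)\ge s$ gives $\mathrm{CE}_\xi(Z)\ge\mathbb E[u_\xi(Z)]$. Hence, conditionally on the past,

$$\mathrm{CE}_\xi(Z)\ge h(1-2dLh)\sum_{a\in O(k)}\big(G_a(y_a+hM_r)-\varepsilon\big)\ge h\sum_{a\in O(k)}\widetilde G_a(y_a)-2h\varepsilon d-Ch^2d^2.$$

Together with (8), this shows that, conditionally on the past,

$$\mathrm{CE}_\xi(Y_l+W_{l+1})\ge W_l-2h\varepsilon d-Ch^2d^2.$$

Conditional certainty equivalents are monotone and satisfy the tower property. Also, $W_0\ge V^\pi-h^2$, and $W_N\le-g(k_T)+h^2$ because $M(T)=M_g$. By backward induction and (1), we get $J\ge V^\pi-2\varepsilon d-Chd^2$. ∎

**Proof of Theorem 4.1:** The payoffs of the policies of Proposition 4.1 are bounded by $Cd$ in absolute value. By Markov's inequality, one draw satisfies $V^\pi\ge v^*-\rho-3\varepsilon d$ with probability at least $1/C$. We make a constant number of independent draws, so that one of them does with probability at least $0.995$.

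For each of these policies, we estimate $V(\omega)$ by completing $\omega$ with the tails of $S$ independent paths, drawn once and for all, and averaging the remaining payoffs. There are at most $(Cd)^{N+1}$ histories. By Hoeffding's inequality and a union bound, a polynomial $S$ ensures that $|\widehat V-V|\le h^2$ for all these policies and all histories, with probability at least $0.995$.

We keep the policy with the largest $\widehat V(\emptyset)$. It satisfies $V^\pi\ge v^*-\rho-4\varepsilon d$. We apply Proposition 4.2 to it and return $v=\widehat V(\emptyset)-h^2-3\varepsilon d$. Then $v\le J\le\theta(0,k_0)$, and Lemma 4.1 gives

$$\theta(0,k_0)\le v^*+\kappa+3\varepsilon d\le v+\rho+\kappa+11\varepsilon d.$$

It remains to replace $\varepsilon$ by $\varepsilon/11$. ∎

## 5 Optimality of the constant

The loss $\rho$ comes from the simple rounding (4), and one might hope to reduce it by coordinating the stocks. We now show that this cannot be done efficiently in general.

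We call a strategy *simulable* if it does not use the prices and if the sequence of inventories it visits can be sampled in polynomial time, up to any fixed error in total variation. The strategies of Theorem 4.1 are simulable when the intensities are exponential.

**Theorem 5.1 (Matching lower bound).** *Let $\eta\in(0,1)$. There exist $B$, $\beta>0$ and $c>0$ such that the following holds for either criterion. Consider the liquidation problems in $\mathcal P(B,e^{-\beta z})$ with $\gamma=1$, $g=0$, all ask intensities equal to $e^{-\beta z}$, and $\rho\ge cd$.*

1. *It is NP-hard to compute an interval of length $(1-\eta)\rho$ that contains $\theta(0,k_0)$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, with probability at least $1/2$, a simulable strategy with $J\ge\theta(0,k_0)-(1-\eta)\rho$.*

On these problems $\kappa=0$, and Theorem 4.1 with $\varepsilon=\eta c$ achieves a loss of $(1+\eta)\rho$. The two theorems therefore match.

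We reduce from Label Cover. An instance consists of a bipartite graph on $\mathcal U\cup\mathcal V$, a set of labels $\mathcal L$, and a map $f_e:\mathcal L\to\mathcal L$ for each edge. A labeling of the vertices *satisfies* the edge $e=(u,v)$ if $f_e$ sends the label of $v\in\mathcal V$ to the label of $u\in\mathcal U$. We use the following consequence of the PCP and parallel repetition theorems [3, 12, 22].

> For each $\delta>0$, there are a finite set $\mathcal L$ and an integer $D$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES instances) from instances in which no labeling satisfies more than a fraction $\delta$ of them (NO instances). This holds for graphs in which all vertices on the same side have the same degree, between $1$ and $D$.

**Proof of Theorem 5.1:** We may assume that $\eta$ is rational. We set $\varepsilon=\eta/10$ and $\alpha=\varepsilon^2$, and we use the above result with $\delta=\varepsilon\alpha/2$.

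*Step 1: the portfolio.*

We identify $\mathcal L$ with a subset of a group $(\mathbb Z/2\mathbb Z)^p$ of cardinality $Q$. Its $Q$ characters $\chi$ take values $\pm1$. There are two kinds of stocks.

- For each vertex $w$ and each label $j$, there is a stock with $n$ lots. We write its inventory as $nx_w(j)$, so that $x_w(j)\in[0,1]$.
- For each $v\in\mathcal V$ and each $\chi$, there is a stock with one lot. We write its inventory as $(1+s_{v,\chi})/2$, so that $s_{v,\chi}=\pm1$.

We call *residuals* the quantities

$$1-\sum_jx_w(j)\quad\text{for each vertex }w,\qquad\qquad x_u(j')-\sum_{j:f_e(j)=j'}x_v(j)\quad\text{for each edge }e=(u,v)\text{ and label }j'.$$

With an integer $W\ge D/(\varepsilon\alpha^2)$, we define

$$\mathcal E(k)=\sum_{v\in\mathcal V}\frac1Q\sum_\chi\Big(s_{v,\chi}-\sum_jx_v(j)\chi(j)\Big)^2+W\sum(\text{residual})^2.$$

This is a convex quadratic function of $k$. We define $b$ and $A$ by $r=\mathcal E(0)-\mathcal E$, and we take $\gamma=\Delta_i=1$, $\mu=b$ and $\Sigma=A$.

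Each one-lot stock has $A_{ii}=8/Q$, so these stocks contribute $|\mathcal V|$ to $\rho$. Each other stock has $A_{ii}\le2(1+W+WD)/n^2$, and there are at most $|\mathcal L|(1+D)|\mathcal V|$ of them. For a large enough constant $n$, we thus have

$$|\mathcal V|\le\rho\le(1+\varepsilon)|\mathcal V|.\tag{9}$$

Each variable appears in a bounded number of squares, each of bounded size. The bounds defining the class therefore hold with a $B$ that depends only on $\eta$. Also, $|\mathcal V|\ge cd$ for a constant $c>0$.

*Step 2: $\min_K\mathcal E=0$ for a YES instance, and $\min_K\mathcal E\ge(1-6\varepsilon)|\mathcal V|$ for a NO instance.*

For a YES instance, let $x_w$ be the indicator of the label of $w$, and let $s_{v,\chi}$ be the value of $\chi$ at the label of $v$. Then $\mathcal E=0$.

For a NO instance, consider a state with $\mathcal E\le|\mathcal V|$. At most $|\mathcal V|/(W\alpha^2)$ residuals exceed $\alpha$ in absolute value. Call $v\in\mathcal V$ *clean* if none of these is attached to $v$, to an edge at $v$, or to a neighbor of $v$. One residual affects at most $D$ vertices of $\mathcal V$. So at most $\varepsilon|\mathcal V|$ vertices are not clean.

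Call a clean vertex *heavy* if $x_v(j)\ge2\alpha$ for some $j$, and give it such a label $j$. Give each $u\in\mathcal U$ a label drawn uniformly from $\{j':x_u(j')\ge\alpha\}$, when this set is not empty. All remaining vertices are labeled arbitrarily.

Let $e=(u,v)$ with $v$ heavy. Since inventories are nonnegative, $x_u(f_e(j))\ge x_v(j)-\alpha\ge\alpha$. The list of $u$ has at most $(1+\alpha)/\alpha\le2/\alpha$ elements, so $e$ is satisfied with probability at least $\alpha/2$. As all vertices of $\mathcal V$ have the same degree, the proportion of heavy vertices is at most $2\delta/\alpha=\varepsilon$.

If $v$ is clean and not heavy, then $\|x_v\|_2^2\le2\alpha(1+\alpha)\le4\varepsilon^2$. By Parseval's identity and the triangle inequality, its term in the first sum of $\mathcal E$ is at least $(1-\|x_v\|_2)^2\ge1-4\varepsilon$. Hence $\mathcal E\ge(1-2\varepsilon)(1-4\varepsilon)|\mathcal V|\ge(1-6\varepsilon)|\mathcal V|$.

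*Step 3: for a suitable $\beta$, $|\theta(0,k_0)-\max_Kr|\le\varepsilon|\mathcal V|$.*

Let $\zeta=\varepsilon c/n$, so that $\zeta nd\le\varepsilon|\mathcal V|$. Let $G$ be the Hamiltonian associated with the intensity $e^{-\beta z}$. For a large enough constant $\beta$,

$$G(0)\le\sup_zze^{-\beta z}\le\zeta,\qquad G(-\zeta)\ge e^{\beta\zeta/2}u_\xi(\zeta/2)\ge nM_r.$$

The first inequality shows that $(1-t)(\max_Kr+\zeta d)$ is a supersolution of (HJ). This gives the upper bound.

Let $k^*$ maximize $r$ on $K$. Because $G\ge0$, the restriction of $\theta$ to the box $\{k\ge k^*\}$ is a supersolution of the system associated with this smaller box. The function $(1-t)r(k^*)-\zeta|k-k^*|_1$ is a subsolution of the same system, since

$$r(k^*)\le r(k)+M_r|k-k^*|_1\le r(k)+\sum_{i:\,k^i>k^{*i}}G(-\zeta).$$

This gives the lower bound.

*Step 4: conclusion.*

By Steps 2 and 3, the quantity $\theta(0,k_0)-\mathcal E(0)$ is at least $-\varepsilon|\mathcal V|$ for a YES instance, and at most $-(1-7\varepsilon)|\mathcal V|$ for a NO instance. The gap is $(1-8\varepsilon)|\mathcal V|$. By (9), $(1-\eta)\rho\le(1-9\varepsilon)|\mathcal V|$. This proves the first statement.

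Now take a strategy as in the second statement, for a YES instance. By (1) and Jensen's inequality, $J\le\mathbb E[Y]$. The expected sum of the premiums is at most $\zeta d\le\varepsilon|\mathcal V|$. Therefore

$$\mathbb E\int_0^1\mathcal E(k_t)\,dt\le\mathcal E(0)+\varepsilon|\mathcal V|-J\le(1-7\varepsilon)|\mathcal V|.$$

By Markov's inequality, the inventory visits a state with $\mathcal E<(1-6\varepsilon)|\mathcal V|$ with probability at least $\varepsilon$. A NO instance has no such state. Running the algorithm and simulating its strategy a constant number of times thus decides Label Cover with one-sided error. ∎

## 6 Link with Almgren-Chriss

### 6.1 Interpretation of the convex program

Consider a strategy in (3), and let $v_a(t)$ be its mean trading speed on side $a$. By (2), its mean rate of premium on that side is at most

$$R_a(v_a)=\inf_{y\ge-M}\big(\widehat G_a(y)+yv_a\big).$$

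By Jensen's inequality, $\Theta$ is at most the supremum of

$$\int_0^T\Big(\sum_aR_a(v_a(t))+r(m_t)\Big)dt-g(m_T),\qquad\dot m=\sum_av_ae_a,$$

over deterministic curves in $\overline K$. This is an Almgren-Chriss problem whose execution costs are conjugate to the Hamiltonians, as in [14, Section 6].

The passage from limit orders to Almgren-Chriss thus has two stages: lots become divisible, and then the order flow is replaced by its mean. When $\kappa=0$, Theorem 3.1 shows that the first stage already restores convexity, and that its error is of order $\Delta^2$. With the parameters of the exponential example of [14], namely $\gamma=0.001$, $\sigma=0.3$, $\Delta=50$ and $T=300$, we find $\rho\approx8.4$ ticks per stock. On a position of 400 shares, this is about $0.02$ tick per share.

### 6.2 A simple strategy built on a trading curve

The same ideas give a strategy that only requires single-stock computations and needs no bound on the parameters. Its loss is of order $\Delta$ instead of $\Delta^2$. The decomposition is a Lagrangian relaxation in the spirit of [1].

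We consider the liquidation problem and index the ask sides by $i$. We assume that each $G_i$ is convex and $C^1$, with a continuous maximizer $z_i^*(y)$. For CARA utility, this holds for convex intensities that satisfy the hypotheses of [14], by Lemma 3.1 of that paper.

Let $c:[0,T]\to\overline K$ be a continuous curve. Let $\theta_i$ solve the single-stock system (HJ) with running reward $(b-Ac(t))_i\,k$. For $k\ge1$, we set

$$y_i(t,k)=\theta_i(t,k)-\theta_i(t,k-1),\qquad v_i=-G_i'(y_i),\qquad f_i=G_i(y_i)+y_iv_i,$$

and we set $v_i=f_i=0$ for $k=0$. Let $X^1,\ldots,X^d$ be independent death processes with rates $v_i$, started at $k_0$. We define

$$\underline\theta(t,k)=\mathbb E\left[\int_t^T\Big(r(X_s)+\sum_if_i(s,X^i_s)\Big)ds-g(X_T)\ \Big|\ X_t=k\right].$$

Since $r$ is quadratic, $\underline\theta$ is computed from the transition probabilities of the $d$ single-stock processes.

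**Proposition 6.1.** *Under these assumptions, the quotes $z_i^*\big(\underline\theta(t,k)-\underline\theta(t,k-e_i)\big)$ satisfy*

$$\theta(0,k_0)-J\le\frac{\gamma T}2\sum_i\sigma_i^2\Delta_iq^i_0+\frac12\int_0^T(\mathbb EX_t-c(t))\cdot A(\mathbb EX_t-c(t))\,dt.$$

*Moreover, there is a curve $c$ for which the last term vanishes.*

**Proof:** Write $D_iw(k)=w(k)-w(k-e_i)$. By the backward equation and the convexity of $G_i$,

$$-\partial_t\underline\theta=r+\sum_{i:k^i>0}\big(G_i(y_i)+G_i'(y_i)(D_i\underline\theta-y_i)\big)\le r+\sum_{i:k^i>0}G_i(D_i\underline\theta).$$

Under the proposed quotes, let $Z_t$ be the sum of the premiums earned up to time $t$, of $\int_0^tr(k_s)\,ds$, and of $\underline\theta(t,k_t)$. The inequality says that $u_\xi(Z_t)$ is a submartingale. By (1), $J\ge\underline\theta(0,k_0)$.

Next, we have the identity

$$r(k)=(b-Ac)\cdot k+\frac12c\cdot Ac-\frac12(k-c)\cdot A(k-c).$$

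It shows that $\overline\theta(t,k)=\sum_i\theta_i(t,k^i)+\frac12\int_t^Tc\cdot Ac\,ds$ is a supersolution of (HJ). This function solves the same linear equation as $\underline\theta$, with the additional source term $\frac12(k-c)\cdot A(k-c)$. Hence

$$\theta(0,k_0)-J\le\frac12\,\mathbb E\int_0^T(X_t-c(t))\cdot A(X_t-c(t))\,dt.$$

By independence, it remains to prove that $\operatorname{Var}X^i_t\le k^i_0$. The proof of Theorem 3.1 applies to a time-dependent drift and to any initial time. For $\theta_i$, it applies with $\rho=\kappa=0$. So $\theta_i(t,k)$ is the value of a program that is jointly concave in $k$ and $x$, and it is concave in $k$. The rate $v_i$ is therefore nondecreasing in $k$, and

$$\frac d{dt}\operatorname{Var}X^i_t=\mathbb E[v_i]-2\operatorname{Cov}(X^i_t,v_i)\le\mathbb E[v_i]=-\frac d{dt}\mathbb EX^i_t.$$

This gives the bound on the variance.

Finally, the map $c\mapsto\mathbb EX$ is continuous on the set of continuous curves in $\overline K$. Its images are uniformly Lipschitz, since the bound of Lemma 2.2 on the $y_i$ is uniform in $c$. By Schauder's theorem, it has a fixed point. ∎

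## Conclusion

When the Hamiltonians and the terminal penalties are convex, trading a portfolio with limit orders is a convex problem up to the risk cost $\rho$ of half a lot of each stock. For bounded parameters, this cost is also the worst-case price of computing quotes in polynomial time, up to an arbitrarily small amount per stock and unless $\mathrm{NP}=\mathrm{RP}$. The upper bounds apply to market making as well as to liquidation.

Two questions remain open here. We do not know whether the term $\kappa$ is needed for CARA agents with non-convex Hamiltonians. We also do not know whether a loss of order $\rho$ can be reached in time polynomial in the number of lots as well as in the number of stocks.
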